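# Separation Theorems for Restricted-Orientation Convex Sets in All Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all orientation sets $\mathcal O$ in $\mathbb R^n$, finite or infinite, for which the separation theorems of convexity remain true. Every $\mathcal O$-connected set is an intersection of $\mathcal O$-halfspaces if and only if $\mathcal O$ is a direct sum of orientation sets, each of which has dimension at most two or produces ordinary convexity. Any two disjoint compact $\mathcal O$-connected sets can be separated if and only if $n\le 2$ or $\mathcal O$ itself produces ordinary convexity. Both answers are the same for directed and for arbitrary $\mathcal O$-halfspaces. In particular, the staircase separation of two orthogonally convex sets fails in every dimension $n\ge3$.

## 1 Introduction

A closed convex set can be described from the inside by segments and from the outside by halfspaces. Restricted-orientation convexity [7, 8, 11] weakens both descriptions. One fixes a set $\mathcal O$ of hyperplanes and uses only the lines obtained by intersecting their translates. An $\mathcal O$-convex set meets these lines in connected sets, and an $\mathcal O$-halfspace meets each of them in a ray, the whole line, or not at all. The coordinate hyperplanes give orthogonal convexity (ortho-convexity).

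Separation is well understood in the plane. A closed connected $\mathcal O$-convex set is an intersection of $\mathcal O$-halfplanes [7, 11]. Dulliev [6] separated two disjoint connected ortho-convex sets by a monotone curve. An and Le [2] obtained a separating staircase line for compact path-connected ones. They present this as a partial answer to Conjecture 7.4 of Fink and Wood [8], ask whether separation holds for $n>2$, and point to general orientation sets as a further direction.

For $n>2$, connectedness is too weak a hypothesis (Example 5.1). Its natural replacement is the $\mathcal O$-connectedness of [8], which requires connected intersections with $\mathcal O$-flats of every dimension. Such sets also appear as $\ell_1$-convex [9], monovex [5], and Menger-connected or monotone path-connected sets [1, 4]. For the coordinate hyperplanes they are suns in $\ell_\infty^n$ [3, 4], so an orthant separates them from any outside point. However, their Minkowski sums can leave the class [5, 9], which blocks the usual passage from a point to a second set. To our knowledge, no criterion for separation was known for general $\mathcal O$.

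In this paper, we solve the separation problem for every orientation set in every dimension. One may separate from a point or from a second set, using directed or arbitrary $\mathcal O$-halfspaces. We decide all four versions, so nothing depends on the wording of the conjecture in [8], which we know only through [2].

Call $\mathcal O$ *full* if all $\mathcal O$-connected sets are convex. Separation from a point holds exactly for direct sums of full orientation sets and orientation sets of dimension at most two (Theorem 5.1). It therefore fails for four generic planes in $\mathbb R^3$. Separation of two sets holds exactly when $n\le2$ or $\mathcal O$ is full (Theorem 6.1). This answers the separation question of [2] negatively, even for ortho-connected polyhedra. For finite $\mathcal O$ we also decide when compact $\mathcal O$-connected sets are functionally convex in the sense of [10] (Corollary 5.1).

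Sums of one- and two-dimensional spaces also arise in Brown's work on suns in polyhedral spaces [4], which concerns a different question. One of our constructions uses the classical four-point configuration of separate convexity [10, 12].

## 2 Preliminary

Let $V$ be a Euclidean space of dimension $n\ge1$. An *orientation set* is a set $\mathcal O$ of linear hyperplanes of $V$ with intersection $\{0\}$. It need not be finite or closed.

An *$\mathcal O$-subspace* is an intersection of members of $\mathcal O$, or $V$ itself. Its translates are *$\mathcal O$-flats*, and the one-dimensional flats are *$\mathcal O$-lines*. An *$\mathcal O$-functional* is a linear functional whose kernel belongs to $\mathcal O$. These functionals span $V^*$.

Let $D$ be the set of one-dimensional $\mathcal O$-subspaces, regarded as points of projective space. We identify a direction with any vector spanning it. The set $D$ spans $V$. We write $\overline D$ and $\overline{\mathcal O}$ for closures, and $D'$ for the set of accumulation points of $D$.

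For an $\mathcal O$-subspace $W\neq\{0\}$, the *restriction*
$$\mathcal O|W=\{G\cap W: G\in\mathcal O,\ G\not\supset W\}$$
is an orientation set in $W$. Its subspaces are the $\mathcal O$-subspaces contained in $W$.

**Definition 2.1** ([7, 8]). A closed set is *$\mathcal O$-connected* if its intersection with every $\mathcal O$-flat is connected or empty. A closed set $H$ is an *$\mathcal O$-halfspace* if its intersection with every $\mathcal O$-line is empty, a ray, or the whole line. It is *directed along* $e\in D$ if all the rays it cuts on lines parallel to $e$ point the same way. It is *directed* if this holds for every $e\in D$.

For a closed set $H$, put
$$\operatorname{rec}H=\{u: H+tu\subset H\text{ for all }t\ge0\}.$$
This is a closed convex cone. An $\mathcal O$-halfspace is directed along $e$ exactly when $e$ lies in $\pm\operatorname{rec}H:=\operatorname{rec}H\cup(-\operatorname{rec}H)$.

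A closed convex cone $C$ with $D\subset\pm C$ is called a *half-cone*. If $\operatorname{rec}H$ contains a half-cone, then $H$ is a directed $\mathcal O$-halfspace. The staircase-halfplanes of [2] are examples.

**Definition 2.2.** The set $\mathcal O$ is *full* if, for all linearly independent $v,w\in V$, some $\mathcal O$-functional $f$ satisfies $f(v)f(w)<0$.

Lemma 2.2 shows that this agrees with the description in the introduction. Fullness is automatic for $n=1$, means that $D$ is dense for $n=2$, and passes to restrictions. Hence a full orientation set is infinite when $n\ge2$.

**Definition 2.3.** Suppose that $V=V_1\oplus\dots\oplus V_k$ with all $V_i\ne\{0\}$, and that every member of $\mathcal O$ contains all the $V_i$ but one. Then $\mathcal O$ is the *direct sum* of the sets $\mathcal O_i=\mathcal O|V_i$. If no such decomposition with $k\ge2$ exists, $\mathcal O$ is *irreducible*.

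In a direct sum with projections $\pi_i$, the $\mathcal O$-functionals are the maps $f\circ\pi_i$ with $f$ an $\mathcal O_i$-functional. The $\mathcal O$-subspaces are the sums of $\mathcal O_i$-subspaces. Every orientation set is a direct sum of irreducible ones. Irreducibility means that the $\mathcal O$-functionals do not lie in the union of two nonzero complementary subspaces of $V^*$.

A path is *monotone* if every $\mathcal O$-functional is monotone along it. By passing to limits, the same then holds for functionals with kernel in $\overline{\mathcal O}$. The next lemma is essentially known, and its proof follows [1, 4].

**Lemma 2.1.** *A closed set $K$ is $\mathcal O$-connected if and only if any two of its points are joined by a monotone path in $K$.*

*Proof.* ($\Leftarrow$) A monotone path whose ends lie in an $\mathcal O$-flat stays in that flat.

($\Rightarrow$) Let $f$ be an $\mathcal O$-functional and $E$ an $\mathcal O$-flat. The closed sets $K\cap E\cap\{f\ge c\}$ and $K\cap E\cap\{f\le c\}$ have connected union and connected or empty intersection. Hence each is connected or empty, and $K\cap\{f\ge c\}$ is $\mathcal O$-connected.

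Choose a sequence $(f_j)$ that is dense among the unit $\mathcal O$-functionals and begins with a basis. Define the norm $|u|=\sum_j2^{-j}|f_j(u)|$. The set
$$I(x,y)=\{z:|x-z|+|z-y|=|x-y|\}$$
consists of the points $z$ for which every $f_j(z)$ lies between $f_j(x)$ and $f_j(y)$.

For distinct $x,y\in K$, the set $K\cap I(x,y)$ is a decreasing intersection of compact connected sets. It is therefore connected and contains a third point. By Menger's theorem, in a complete metric space with this property any two points are joined by an isometric image $\gamma$ of an interval. Since $\gamma(s)\in I(\gamma(r),\gamma(t))$ for $r<s<t$, the path $\gamma$ is monotone. ∎

**Lemma 2.2.** *If $\mathcal O$ is full, every monotone path traces the segment between its ends, so every $\mathcal O$-connected set is convex. Otherwise some compact $\mathcal O$-connected set is not convex.*

*Proof.* If $z$ lies on a monotone path from $x$ to $y$, then $f(z-x)f(y-z)\ge0$ for all $\mathcal O$-functionals $f$. When $\mathcal O$ is full, this forces $z\in[x,y]$. If $v,w$ violate fullness, then $[-v,0]\cup[0,w]$ is a nonconvex monotone path. ∎

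**Lemma 2.3.** *If $n=3$ and $\mathcal O$ is irreducible, then $\mathcal O$ contains four planes, no three of which share a line.*

*Proof.* Take a basis $f_1,f_2,f_3$ of $\mathcal O$-functionals. If some $\mathcal O$-functional has three nonzero coordinates, add it to the basis. Otherwise, after renumbering, irreducibility gives $\mathcal O$-functionals $f_1+af_2$ and $f_1+bf_3$ with $ab\ne0$. Take these together with $f_2,f_3$. ∎

## 3 Separation for Direct Sums of Planar and Full Orientation Sets

We first separate two sets within one summand, and then treat the summands in turn.

**Lemma 3.1.** *Suppose that $\mathcal O$ is full or $n=2$. If $A,B$ are disjoint nonempty compact $\mathcal O$-connected sets, there is a half-cone $C$ with $A\cap(B+C)=\emptyset$. If $\mathcal O$ is not full, the boundary rays of $C$ can be taken to have directions in $\overline D$.*

*Proof.* In the full case $A$ and $B$ are convex, and a closed halfspace serves as $C$.

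Let $n=2$, let $e\in\overline D$, and let $f$ have kernel $\mathbb Re$. For $s$ in the interval $f(A)\cap f(B)$, Lemma 2.1 shows that $A$ and $B$ meet $\{f=s\}$ in disjoint segments. By compactness, each of the two possible orders of these segments occurs on a closed set of values $s$. Thus only one order occurs.

Consequently the compact connected subset
$$J=\{(a-b)/\|a-b\|:a\in A,\ b\in B\}$$
of the unit circle contains no pair $\pm e$ with $e\in\overline D$. In particular, it is an arc.

If $J$ has length less than $\pi$, let $S$ be a closed half-circle missing $J$. Otherwise let $S$ be the closure of the complementary arc. In the latter case the endpoints of $S$ are not in $\overline D$, because they and their antipodes lie in $J$.

In both cases $S$ has length at most $\pi$ and contains one of $\pm e$ for every unit vector $e\in\overline D$. The smallest subarc of $S$ containing $S\cap\overline D$ misses $J$. The cone over this subarc is the required $C$. ∎

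**Theorem 3.1.** *Let $\mathcal O$ be a direct sum of orientation sets, each full or two-dimensional. If $K$ is $\mathcal O$-connected and $p\notin K$, there are an open parallelotope $Q\ni p$ and a half-cone $C$ such that $K\cap(Q+C)=\emptyset$. Consequently $V\setminus(Q+C)$ is a directed $\mathcal O$-halfspace containing $K$ but not $p$.*

*Proof.* Let $p=0$. In each summand $V_i$, use a basis of $\mathcal O_i$-functionals to define a closed parallelotope $B_i$ centered at $0$. Take these so small that $B=\sum B_i$ misses $K$, and put $Q=\operatorname{int}B$.

Each $B_i$ contains every $\mathcal O_i$-monotone path whose ends it contains. The same is true of $B_i+C_i$ whenever $C_i$ is a cone supplied by Lemma 3.1. For a full summand this follows from Lemma 2.2. For any other summand, $B_i+C_i$ is an intersection of halfplanes bounded by translates of members of $\overline{\mathcal O_i}$.

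Suppose first that $K$ is compact. Start with $E_j=B_j$ for all $j$. For $i=1,\dots,k$ in turn, we enlarge $E_i$ while keeping $K\cap\sum E_j=\emptyset$. At step $i$, put
$$A_i=\pi_i\{x\in K:\pi_jx\in E_j\text{ for all }j\ne i\}.$$
This set is compact and misses $B_i$. It is $\mathcal O_i$-connected by Lemma 2.1 and the preceding paragraph. If it is empty, replace it by any point outside $B_i$. Lemma 3.1 gives $C_i$ with $A_i\cap(B_i+C_i)=\emptyset$, and we set $E_i=B_i+C_i$.

At the end, $C=\sum C_i$ satisfies $K\cap(B+C)=\emptyset$. It is a half-cone because every direction of $D$ lies in some $V_i$.

For general $K$, apply this to the compact $\mathcal O$-connected sets $K\cap rB$, $r=1,2,\dots$, obtaining half-cones $C^{(r)}$. Along a subsequence their intersections with the closed unit ball converge in the Hausdorff metric. The limit generates a half-cone $C$.

Suppose that $x\in K$ and $x-c\in Q$ for some $c\in C$. Choose $c_r\in C^{(r)}$ tending to $c$. For large $r$ we have $x\in rB$ and $x-c_r\in B$, a contradiction. Finally, $V\setminus(Q+C)$ is closed and its cone $\operatorname{rec}$ contains $-C$. ∎

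When $\mathcal O$ is finite, only finitely many cones can occur in this proof. Then $Q+C$ is an open convex polyhedron whose facets lie in $\mathcal O$-flats, and its boundary is a higher-dimensional analogue of a staircase line.

## 4 Some Rigidity Properties of $\mathcal O$-Halfspaces

An $\mathcal O$-halfspace need not be directed, as the ortho-halfspace $\{z\ge xy\}$ shows. This section limits such behavior.

Throughout, $H$ is an $\mathcal O$-halfspace and $U=V\setminus H$. We repeatedly use the following rule.

> If an $\mathcal O$-line contains $h\in H$ and $u\in U$, the ray from $h$ away from $u$ lies in $H$, and the ray from $u$ away from $h$ lies in $U$.

A line parallel to a vector $e\in D$ is an *$e$-line*. It is *positive* or *negative* if $H$ cuts it in a ray pointing along $e$ or $-e$, respectively. Otherwise it is *neutral*.

**Lemma 4.1.** *Let $\Pi$ be an affine plane parallel to at least three directions of $D$.*

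*(a) For no $e\in D$ does $\Pi$ contain both a positive and a negative $e$-line.*

*(b) If $\Pi$ contains three neutral $\mathcal O$-lines with distinct directions, then $\Pi\subset H$ or $\Pi\subset U$.*

*Proof.* (a) Otherwise choose coordinates in $\Pi$ such that $e=(1,0)$, the line $y=1$ is positive, and the line $y=0$ is negative. Let $(\alpha,1),(\beta,1)\in D$ with $\alpha<\beta$.

For large $R$, the points $(R,1)$ and $(-R-\beta,0)$ lie in $H$, while $(R-\alpha,0)$ and $(-R,1)$ lie in $U$. Therefore
$$(R+\alpha t,1+t)\in H,\qquad(-R+\beta t,1+t)\in U\qquad(t\ge0).$$
These two rays meet, which is impossible.

(b) The three lines meet pairwise, so they lie in the same set $S\in\{H,U\}$. By (a), their direction vectors $e_i$ can be chosen so that $S\cap\Pi$ is invariant under adding $te_i$, $t\ge0$.

Two coefficients in the linear relation among the $e_i$ have the same sign, say those of $e_2,e_3$. These two vectors point to opposite sides of the neutral $e_1$-line. Hence $\Pi\subset S$. ∎

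We recall the planar fact (a) from the work of Fink and Wood [7, 8]. The next lemma is its three-dimensional counterpart.

**Lemma 4.2.** *Let $n=3$, and let $\mathcal O$ be infinite and irreducible. Then $\operatorname{rec}H$ has interior points, and $H$ is directed along all but at most two directions of $D$. In particular, $D'\subset\pm\operatorname{rec}H$.*

*Proof.* **Claim 1.** *The cone $\operatorname{rec}H$ has interior points.*

Regard $\mathcal O$ as a set of points in the dual projective plane. By Lemma 2.3 it contains a quadrangle. The directions of $D$ lying in $W\in\mathcal O$ correspond to the lines joining $W$ to other points of $\mathcal O$. Call $W$ *rich* if there are at least three such lines. A point that is not rich must be one of the three diagonal points of the quadrangle.

At least two members of $\mathcal O$ contain infinitely many directions of $D$. Indeed, if some line contains infinitely many points of $\mathcal O$, take two points of the quadrangle off that line. Otherwise take any two points.

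Let $W$ be one of these two planes. Infinitely many of its directions are intersections with other rich planes. Suppose that $H$ is not directed along three of them, $e_i=W\cap W_i$ for $i=1,2,3$. Choose a translate $\Pi$ of $W$ containing a positive $e_1$-line.

The translate of $W_i$ through a positive $e_i$-line meets $\Pi$ in an $e_i$-line that is not negative, by Lemma 4.1(a). Similarly, $\Pi$ contains an $e_i$-line that is not positive. By Lemma 4.1(a) in $\Pi$, one of these lines is neutral. This holds for each $i$, so Lemma 4.1(b) contradicts the choice of $\Pi$.

Thus each of our two planes is spanned by vectors of $\operatorname{rec}H$. This convex cone therefore spans $V$, which proves the claim.

**Claim 2.** *There are no three directions $e_1,e_2,e_3\in D$ along which $H$ is not directed.*

Suppose there are. Then $\emptyset\ne H\ne V$. Choose $w\in\operatorname{int}\operatorname{rec}H$ outside the planes spanned by pairs of the $e_i$, and put
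$$\varphi(x)=\sup\{t:x-tw\in H\}.$$
Since $w$ is an interior point, $\varphi$ is finite and Lipschitz. Moreover, $H=\{\varphi\ge0\}$ and $\varphi(x+tw)=\varphi(x)+t$. All superlevel sets of $\varphi$ are translates of $H$, so $\varphi$ is monotone on every $\mathcal O$-line.

Consider the points $x$ for which $s\mapsto\varphi(x+se_i)$ is nondecreasing, and those for which it is nonincreasing. These form two closed sets covering $V$. Both are nonempty because $H$ is not directed along $e_i$, so they meet. After a translation along $w$, we obtain an $e_i$-line $\ell_i$ on which $\varphi=0$.

For $i\ne j$, some point of $\ell_i$ differs from a point of $\ell_j$ by a multiple of $w$. As $\varphi$ vanishes at both, this multiple is zero. Hence the three lines meet pairwise, and they are coplanar or concurrent.

If they are coplanar, apply Lemma 4.1(b) to $\{\varphi\ge0\}$ and to $\{\varphi\le0\}$. It follows that $\varphi$ vanishes on their plane. Then $\varphi$ is affine and $H$ is directed, a contradiction.

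Otherwise take their common point as the origin, and rescale the $e_i$ so that $w=e_1+e_2+e_3$. For every real $c$,
$$\varphi(ce_2)=0,\qquad \varphi(ce_2+ce_1)=\varphi(-ce_3+cw)=c.$$
Thus $\varphi$ is nondecreasing along $ce_2+\mathbb Re_1$ when $c\ne0$, and it is constant there when $c=0$. Every $e_1$-line is a translate of one of these by a multiple of $w$. Hence $e_1\in\operatorname{rec}H$, again a contradiction.

The last assertion follows because $\pm\operatorname{rec}H$ is closed. ∎

Call $H$ *flat* if it is empty, the whole space, or an ordinary closed halfspace.

**Lemma 4.3.** *Every $\mathcal O$-halfspace is flat in each of the following cases:*

*(a) $\mathcal O$ is full;*

*(b) $n\ge3$, $\mathcal O$ is infinite, and $\mathcal O|G$ is full for all but finitely many $G\in\mathcal O$.*

*Proof.* We use induction on $n$, the case $n=1$ being trivial. Note that a closed convex cone which together with its negative covers the space contains a closed halfspace.

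For $n=2$, Lemma 4.1(a) and the density of $D$ give $\pm\operatorname{rec}H=V$, so $H$ is flat. For $n\ge3$, condition (a) implies (b), so assume (b). Call $G\in\mathcal O$ *good* if $\mathcal O|G$ is full. By induction, the sections of $H$ by translates of good hyperplanes are flat.

Let $G,G_1$ be distinct good hyperplanes and $0\ne e\in G\cap G_1$. Suppose that $H$ cuts one line parallel to $e$ in a ray. Then it cuts all parallel lines in the same translate of $G$ in rays pointing the same way. Every translate of $G_1$ contains one of these lines, so the conclusion extends to all lines parallel to $e$. Whether or not such a ray exists, we obtain $e\in\pm\operatorname{rec}H$.

By fullness, the union of the members of $\mathcal O|G$ is dense in $G$. It remains dense when finitely many members are omitted. Therefore $G\subset\pm\operatorname{rec}H$, and the largest linear subspace $L$ of $\operatorname{rec}H$ contains a hyperplane of $G$.

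If $\dim L=n-2$, every good hyperplane contains $L$. Then $\mathcal O|G$ is finite, contrary to fullness. Hence $\dim L\ge n-1$, and $H$ is a union of parallel hyperplanes. An $\mathcal O$-line transversal to them shows that $H$ is flat. ∎

## 5 Representing $\mathcal O$-Connected Sets by Intersections of $\mathcal O$-Halfspaces

We say that $\mathcal O$ has *property (S)* if every compact $\mathcal O$-connected set is an intersection of $\mathcal O$-halfspaces. This property passes to every restriction $\mathcal O|W$. Indeed, an $\mathcal O|W$-connected set is $\mathcal O$-connected, and an $\mathcal O$-halfspace meets $W$ in an $\mathcal O|W$-halfspace.

We begin with $n=3$. Let $P\notin\overline{\mathcal O}$ be a linear plane. Choose linear coordinates $(u,z)=(x,y,z)$ with $P=\{z=0\}$. The *slope* of a nonzero vector $(u,z)$ is $|z|/\|u\|\in[0,\infty]$, where $\|u\|^2=x^2+y^2$. Since $P\notin\overline{\mathcal O}$, there is $\delta_0>0$ such that every member of $\mathcal O$ contains a vector of slope greater than $\delta_0$.

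**Lemma 5.1.** *Let $0<\delta\le\delta_0$. Let $g\ge0$ be a $\delta$-Lipschitz function on a closed disc $\Omega\subset P$ that vanishes on $\partial\Omega$. If*
$$K(g)=\{(u,z):u\in\Omega,\ 0\le z\le g(u)\}$$
*meets every $\mathcal O$-line of slope at most $\delta$ in a connected or empty set, then $K(g)$ is $\mathcal O$-connected.*

*Proof.* Every other $\mathcal O$-flat $E$ of positive dimension is parallel to a vector of slope greater than $\delta$. Move downward along this vector from a point of $K(g)\cap E$ with $z>0$. The quantity $z-g(u)$ strictly decreases, so $u$ cannot reach $\partial\Omega$ while $z>0$. We thus stay in $K(g)\cap E$ until we reach the convex set $\Omega\cap E$. ∎

**Lemma 5.2.** *Let $n=3$, and let $\mathcal O$ be irreducible with property (S). If a plane $P$ is spanned by two directions of $\overline D$, then $P\in\overline{\mathcal O}$ or every direction in $P$ belongs to $\overline D$.*

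*Proof.* Suppose that neither conclusion holds. We construct a compact $\mathcal O$-connected set $K$ and a point $p\notin K$ that lies in every $\mathcal O$-halfspace $H\supset K$.

**Case 1: $P$ contains no direction of $D'$.** Then $P$ contains only finitely many directions of $D$, and at least two. Take two of them as the $x$- and $y$-axes. Rescale the $y$-axis so that no two points of
$$T=\{(2,1),\,(-1,2),\,(-2,-1),\,(1,-2)\}$$
lie on an $\mathcal O$-line.

Choose $0<\rho\le\frac12$ so that no $\mathcal O$-line in $P$ meets two of the closed discs of radius $\rho$ centered at these points. Choose $\delta\le\delta_0$ so that no direction of $D$ has slope in $(0,\delta]$. On the disc $\|u\|\le4$, put
$$g(u)=\max\bigl\{\min(1,4-\|u\|),\ 1+\rho-\operatorname{dist}(u,T)\bigr\}.\tag{5.1}$$
This function is $1$-Lipschitz and satisfies $0\le g(u)\le4-\|u\|$.

For $0\le t\le1$, the set $\{g\ge t\}$ is a disc. For $1<t\le1+\rho$, it consists of four discs of radius $1+\rho-t$ centered at the points of $T$. Hence $K=K(\delta g)$ is $\mathcal O$-connected by Lemma 5.1.

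We now work in the plane $z=\delta(1+\rho)$, where the section of $K$ is $T$. Let $p=(0,0)$ in this plane, and suppose that $p\notin H$. Then a half of each coordinate axis misses $H$. Since $T$ is invariant under a quarter turn, we may assume that these are the positive halves.

From $(2,0)\notin H$ and $(2,1)\in H$ we get $(2,2)\in H$. But $(0,2)\notin H$ lies between $(2,2)$ and $(-1,2)\in H$, a contradiction.

**Case 2: $P$ contains a direction $e_1\in D'$.** Then $\mathcal O$ is infinite. Take another direction $e_2\in\overline D$ in $P$, and a direction $v\notin\overline D$ in $P$. Choose coordinates with
$$e_1=(1,0,0),\qquad e_2=(0,1,0),\qquad v=(1,1,0).$$
By Lemma 4.2, $e_1\in\pm\operatorname{rec}H$. Also, $H$ meets every line parallel to $e_2$ in a convex set. This holds by definition if $e_2\in D$, and by Lemma 4.2 if $e_2\in D'$.

Put $q(x,y)=(x+y)^2-M(x-y)^2$. We can choose $M>0$ large and $\delta\le\delta_0$ small so that $q(u)\le0$ for every $(u,z)\in D$ of slope at most $\delta$. Otherwise directions of $D$ would converge to $v$.

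Take $N>\max_{\|u\|\le3}|q(u)|$, and define
$$g(u)=\min\{N+q(u),\ 2N(3-\|u\|)\}\qquad(\|u\|\le3).$$
Choose $\varepsilon>0$ so that $\varepsilon g$ is $\delta$-Lipschitz. The function $g$ is concave along the projection of every $\mathcal O$-line of slope at most $\delta$. Hence $K=K(\varepsilon g)$ is $\mathcal O$-connected by Lemma 5.1.

We work in the plane $z=\varepsilon(N+1)$. There, a point with $\|u\|\le2$ belongs to $K$ exactly when $q(u)\ge1$. Choose $0<s\le\frac12$ with $(1+s)^2-Ms^2>1$. Then choose $0<t<\frac12$ with $(2t+s)^2-Ms^2>1$. We have
$$p=(-t,-t)\notin K,\qquad(-t-s,-t),\ (-t,-t-s),\ (1,1)\in K.$$
Suppose that $p\notin H$. The point $(-t-s,-t)$ shows that $e_1\notin\operatorname{rec}H$. Therefore $-e_1\in\operatorname{rec}H$, and so $(-t,1)\in H$. Now $p$ lies between $(-t,-t-s)$ and $(-t,1)$ on a line parallel to $e_2$, a contradiction. ∎

**Lemma 5.3.** *If $n=3$ and $\mathcal O$ is irreducible with property (S), then $\mathcal O$ is full.*

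*Proof.* Suppose not. We work in the projective plane of directions, where members of $\overline{\mathcal O}$ are lines. Two distinct such lines meet in a point of $\overline D$. By Lemma 2.3, $D$ contains four points in general position.

**Claim.** *There is a point $a$ through which every line contained in $\overline D$ passes.*

This is clear for finite $\mathcal O$, so let $\mathcal O$ be infinite. By Lemma 2.2 and (S), some $\mathcal O$-halfspace $H$ is not convex. The cone $\operatorname{rec}H$ therefore contains no halfspace, and it has interior points by Lemma 4.2. Hence it lies in $\{h_1\ge0,\ h_2\ge0\}$ for two independent functionals $h_1,h_2$.

By Lemma 4.2, the open set $\{h_1h_2<0\}$ contains at most two points of $D$, and hence at most two of $\overline D$. Every line not through $a=\ker h_1\cap\ker h_2$ meets this set in an open arc. This proves the claim. In particular, $\overline D$ is not the whole plane.

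Suppose that some line $L$ lies in $\overline D$, so that $a\in L$. Take distinct points $b,b'\in D\setminus L$. The lines joining $b$ to points of $L\setminus\{a\}$ miss $a$, so they belong to $\overline{\mathcal O}$ by the claim and Lemma 5.2. By closedness, all lines through $b$ belong to $\overline{\mathcal O}$, and the same holds for $b'$. Their intersections are dense in the plane, a contradiction.

Thus no line lies in $\overline D$. By Lemma 5.2, $\overline D$ contains the intersection of any two distinct lines joining pairs of its points. Starting from four points in general position, this operation produces the classical Möbius net, which consists of all points with rational coordinates in that projective frame. The net is dense, and we again have a contradiction. ∎

To pass to higher dimensions we need one more lemma. For finite $\mathcal O$ it is a standard fact about connected matroids.

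**Lemma 5.4.** *Let $n\ge3$ and let $\mathcal O$ be irreducible. The hyperplanes $G\in\mathcal O$ for which $\mathcal O|G$ is reducible form a finite proper subset of $\mathcal O$.*

*Proof.* Let $X$ be the set of $\mathcal O$-functionals, and let $f\in X$. The restriction to $\ker f$ is reducible exactly when there are subspaces $Y,Z$, each of dimension at least two, such that
$$Y+Z=V^*,\qquad Y\cap Z=\mathbb Rf,\qquad X\subset Y\cup Z.$$
Call $(Y,Z)$ a *splitting at $f$*. Both subspaces are proper, and they are spanned by $X\cap Y$ and $X\cap Z$, respectively.

Take a basis in $X$. For each partition of this basis into two nonempty parts, add a member of $X$ lying in the span of neither part. The resulting finite set $F$ is not covered by two nonzero complementary subspaces. For any splitting at $f$, it follows that
$$\mathbb Rf=\operatorname{span}(F\cap Y)\cap\operatorname{span}(F\cap Z).$$
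This leaves finitely many possibilities for $\ker f$.

If splittings exist, choose one, $(Y,Z)$ at $f$, with $\dim Y$ minimal. Take $f_1\in X\setminus Z$. We show that there is no splitting at $f_1$.

Suppose that $(Y_1,Z_1)$ is one, labeled so that $f\in Z_1$. The subspaces $Z\cap Y_1$ and $Z\cap Z_1$ cover $X\cap Z$ and meet only in $0$, so their direct sum is $Z$. Hence
$$V^*=(Z\cap Y_1)\oplus\bigl(Y+(Z\cap Z_1)\bigr),$$
and these two summands cover $X$. Irreducibility gives $Z\cap Y_1=\{0\}$. Then $X\cap Y_1\subset Y$, so $Y_1\subset Y$, while $f\notin Y_1$. This contradicts minimality. ∎

We can now prove the main result.

**Theorem 5.1.** *For any orientation set $\mathcal O$ in $\mathbb R^n$, the following are equivalent.*

*(a) Every $\mathcal O$-connected set is an intersection of directed $\mathcal O$-halfspaces.*

*(b) Every compact $\mathcal O$-connected set is an intersection of $\mathcal O$-halfspaces.*

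*(c) $\mathcal O$ is a direct sum of orientation sets, each of which is full or has dimension at most two.*

*Proof.* Theorem 3.1 gives (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is immediate.

For (b)$\Rightarrow$(c), decompose $\mathcal O$ into irreducible summands. Each inherits (S). It therefore suffices to show that an irreducible orientation set with (S) in dimension $n\ge3$ is full. We use induction, with Lemma 5.3 as the case $n=3$.

Let $n\ge4$. By Lemma 5.4, some restriction $\mathcal O|G$ with $G\in\mathcal O$ is irreducible. It has (S), so it is full by induction. In particular, $\mathcal O$ is infinite.

By Lemma 5.4 again, all but finitely many of the restrictions $\mathcal O|G$ are irreducible, hence full. Lemma 4.3(b) shows that every $\mathcal O$-halfspace is convex. By (S), so is every compact $\mathcal O$-connected set. Lemma 2.2 now shows that $\mathcal O$ is full. ∎

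For finite $\mathcal O$, the same condition governs separation by directionally convex functions.

**Corollary 5.1.** *Let $\mathcal O$ be finite. Every compact $\mathcal O$-connected set is the zero set of a nonnegative function that is convex on all $\mathcal O$-lines if and only if $\mathcal O$ is a direct sum of orientation sets of dimension at most two.*

*Proof.* ($\Leftarrow$) For $p\notin K$, take $Q$ and $C$ from the proof of Theorem 3.1. The cone $C$ has interior points and is defined by finitely many inequalities $\lambda_j\ge0$ with $\lambda_j\ne0$. Choose $b\in Q$ with $p-b\in\operatorname{int}C$, and put
$$\psi_p(x)=\prod_j\max\{\lambda_j(x-b),0\}.$$
Along a vector of $C$, every factor is nonnegative, nondecreasing and convex. Hence $\psi_p$ is convex on $\mathcal O$-lines. It vanishes on $K$ and is positive near $p$.

Countably many of the sets $\{\psi_p>0\}$ cover $V\setminus K$. A sum of the corresponding functions with sufficiently small positive coefficients has zero set $K$.

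($\Rightarrow$) Suppose that some irreducible summand has dimension at least three. By Lemma 5.4 we may restrict to an irreducible orientation set in dimension three. Since $D$ is finite, it contains no Möbius net. Thus some plane spanned by two of its directions is not in $\mathcal O$. Take the set $K$ constructed for this plane in Case 1 of Lemma 5.2.

Let $\psi\ge0$ be convex on $\mathcal O$-lines and vanish on $K$. In the plane $z=\delta(1+\rho)$, let $m$ be the largest of the four values $\psi(\pm1,\pm1)$. Since
$$(1,1)=\tfrac23(2,1)+\tfrac13(-1,1),$$
we have $\psi(1,1)\le m/3$. The other three points are symmetric, so $m=0$. Hence $\psi$ vanishes on the whole square, including its center $p\notin K$. ∎

**Example 5.1.** Connectedness cannot replace $\mathcal O$-connectedness in Theorem 5.1. The four segments joining the origin of $\mathbb R^3$ to the points of $T\times\{1\}$ form a contractible set. It meets each axis-parallel line at most once, so it is ortho-convex. By the argument in Case 1, no ortho-halfspace separates it from $(0,0,1)$.

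**Example 5.2.** Let $\mathcal O$ consist of the four planes $z=\pm x$ and $z=\pm y$. Take $g$ from (5.1) with $\rho=\frac13$. Then $K(g/2)$ is $\mathcal O$-connected, but every $\mathcal O$-halfspace containing it also contains the outside point $(0,0,\frac23)$.

**Example 5.3.** Fullness differs from density of $\mathcal O$ or of $D$. The planes containing at least one coordinate axis of $\mathbb R^3$ form a nowhere dense full set, since two independent vectors stay independent under some projection to a coordinate plane.

The planes containing the $x$-axis or the $y$-axis form an irreducible set with $D$ dense. It is not full, as $(1,2,0)$ and $(2,1,0)$ show. Separation therefore holds for the first orientation set and fails for the second.

## 6 Separation of Two Disjoint $\mathcal O$-Connected Sets

Direct sums preserve separation from a point. We now show that, in dimension at least three, they destroy the separation of two sets.

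**Lemma 6.1.** *In $\mathbb R^3=\mathbb R^2\oplus\mathbb R$, let $\mathcal O$ be the direct sum of a planar orientation set containing both coordinate axes and the orientation set of the line. There are disjoint compact $\mathcal O$-connected polyhedra $A,B$ such that no $\mathcal O$-halfspace contains one and misses the other.*

*Proof.* Consider the points
$$a_0=(10,10),\quad a_1=(8,7),\quad a_2=(4,5),\quad a_3=(2,1),$$
$$b_1=(8,9),\quad b_2=(6,5),\quad b_3=(2,3),\quad b_4=(0,0).$$
For $j=1,2,3$, let $A_j=\operatorname{conv}\{a_0,\dots,a_j\}$ and $B_j=\operatorname{conv}\{b_j,\dots,b_4\}$. The lines
$$2x-y=8,\qquad 2y-x=5,\qquad 2x-y=2$$
strictly separate $A_j$ from $B_j$ for $j=1,2,3$, respectively. The sets $A_j$ increase and the sets $B_j$ decrease. Hence
$$A=\bigcup_{j=1}^3A_j\times[j,3],\qquad B=\bigcup_{j=1}^3B_j\times[1,j]$$
are disjoint.

Every $\mathcal O$-flat either lies in a horizontal plane or is parallel to the vertical axis. Horizontal sections of $A$ and $B$ are convex. In a flat of the second kind, each point of $A$ can be moved vertically within $A$ to the convex set $A_3\times\{3\}$. Likewise, each point of $B$ can be moved to $B_1\times\{1\}$. Thus both sets are $\mathcal O$-connected.

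Suppose that an $\mathcal O$-halfspace $H$ contains $A$ and misses $B$. Write $H_j$ for its section at height $j$. Each $H_j$ contains $(10,10)$ and misses $(0,0)$. The rule of Section 4 gives the following.

- At height $1$, the points $a_1,b_1$ force $(8,0)\in H_1$. Since $(0,0)\notin H_1$, we get $(10,0)\in H_1$.
- At height $2$, the points $a_2,b_2$ force $(10,5)\notin H_2$. Since $(10,10)\in H_2$, we get $(10,0)\notin H_2$.
- At height $3$, the points $a_3,b_3$ force $(2,0)\in H_3$. Since $(0,0)\notin H_3$, we get $(10,0)\in H_3$.

The vertical line over $(10,0)$ therefore meets $H$ in a disconnected set, which is impossible. The rule is symmetric in $H$ and its complement, so the roles of $A$ and $B$ can be exchanged. ∎

**Theorem 6.1.** *For any orientation set $\mathcal O$ in $\mathbb R^n$, the following are equivalent.*

*(a) For all disjoint compact $\mathcal O$-connected sets $A,B$, some directed $\mathcal O$-halfspace contains $A$ in its interior and misses $B$.*

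*(b) For all such $A,B$, some $\mathcal O$-halfspace contains $A$ and misses $B$.*

*(c) Either $n\le2$ or $\mathcal O$ is full.*

*Proof.* (c)$\Rightarrow$(a). We may assume that both sets are nonempty. Take $C$ from Lemma 3.1. Since $A$ is compact and $B+C$ is closed, $A+N$ misses $B+C$ for a small closed ball $N$ centered at $0$. Then $A+N-C$ is the required directed $\mathcal O$-halfspace.

The implication (a)$\Rightarrow$(b) is immediate.

(b)$\Rightarrow$(c). Taking $B$ to be a point gives property (S). Suppose that $n\ge3$ and $\mathcal O$ is not full. By Theorem 5.1, $\mathcal O$ is reducible. Grouping summands, we write it as a direct sum over $V_1\oplus V_2$ with $\dim V_1\ge2$.

Let $W$ be the sum of a two-dimensional $\mathcal O$-subspace of $V_1$ and a one-dimensional $\mathcal O$-subspace of $V_2$. In suitable coordinates, $\mathcal O|W$ satisfies the hypothesis of Lemma 6.1. The resulting sets $A,B\subset W$ contradict (b). ∎

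The coordinate hyperplanes of $\mathbb R^n$ form a finite set, which is not full for $n\ge2$. Thus the separation theorems of [2, 6] hold in the plane and in no higher dimension. This remains so when all axis-parallel sections of both sets are connected and arbitrary ortho-halfspaces are allowed.

## 7 Concluding Remarks

Theorems 5.1 and 6.1 show that the planar theory and ordinary convexity are the only sources of separation by $\mathcal O$-halfspaces. Their direct sums retain separation from a point, but not the separation of two sets when $n\ge3$. We have not addressed the Blaschke-type question of [2].

Two problems remain. The first is to describe or compute the intersection of all $\mathcal O$-halfspaces containing a given $\mathcal O$-connected set when Theorem 5.1(c) fails. The second is to extend Corollary 5.1 to infinite orientation sets, where the saddle-shaped sets of Lemma 5.2 have only been shown to obstruct separation by halfspaces.
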